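# Branch Flow Model for Radial Networks: Sharp Conditions on the x/r Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a balanced radial network without upper bounds on voltages or currents, the second-order cone relaxation of loss minimization is exact if certain flows do not reverse and the x/r ratios are monotone. We determine how far monotonicity can be violated. Given the ratio of each line and the permitted directions of its lossless flow, a one-pass recursion decides whether the relaxation is exact for all line lengths, voltage lower bounds and loads with those directions. When rational ratios and flow directions are prescribed depth by depth, loss minimization is NP-hard whenever this test fails. For example, at depth two and without reverse real flow, x/r may rise by 1 and no more. The same recursion, started from another value, gives the corresponding boundary for power flow feasibility.

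## I. INTRODUCTION

The branch flow model [1] describes a radial circuit by its line flows, squared currents and squared voltages. Its only nonlinearity is one quadratic equation per line. Replacing these equations by inequalities gives a second-order cone relaxation [2]–[4], which solves the original problem whenever its optimum satisfies them with equality. The relaxation is then called exact.

Gan, Li, Topcu and Low [5] proved exactness, in the absence of voltage upper bounds, under any one of four conditions on the lossless flows and the lines:

1. neither real nor reactive flow reverses;
2. real flow does not reverse, and x/r never rises away from the substation;
3. reactive flow does not reverse, and x/r never falls;
4. x/r is uniform.

These conditions involve no magnitudes, so they remain valid however large the loads or long the lines. But one rise in x/r is enough to lose condition 2, and real feeders have such rises. This suggests a question: *exactly which patterns of ratios and flow directions guarantee exactness, and what happens for the others?*

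Later sufficient conditions have mostly used more data. Condition C1 of [6], [7] involves the impedances and bounds on injections and voltages. Further conditions treat reverse flows [8], line shunts [9] and partially dispatchable networks [10]. For uniform x/r, the relaxation decides power flow solvability [11] and the solvability set is convex [12]. The closest converse we know is the three-bus example of [12], in which unequal ratios destroy this convexity when flow directions are unrestricted. AC feasibility is strongly NP-hard in general [13] and NP-hard on trees [14]. The proof for trees uses fixed voltage magnitudes and angle limits, neither of which is present here.

In this paper we answer the question for networks with series impedances and no upper bounds on voltages or currents.

- We attach to each bus an interval of impedance angles, its *window*. The relaxation is exact for all line lengths, voltage lower bounds and loads with the specified flow directions if and only if each line's angle lies in the window of its sending bus. Conditions 1–4 are special cases.
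- Without reverse real flow, the test says that x/r must not exceed a certain moving average of the upstream ratios.
- If rational ratios and flow directions are prescribed by depth and fail the test, the problem itself is NP-hard. A similar dichotomy holds for feasibility.

Three ideas come from earlier work. Exactness is proved through positivity of multipliers, as in [5]. The linear step that carries prices along a line is, apart from a voltage term, the adjoint of the 2×2 sensitivity matrix of [7]. The use of a star to encode a subset sum follows [14].

Section II gives the model and Section III the results. Section IV treats two examples. The technical lemmas are proved in the appendix.

## II. PROBLEM FORMULATION

### A. Branch flow model

The network is a tree rooted at the substation, bus 0, with squared voltage $v_0=1$. Feeders that meet only at the substation decouple, so we assume that a single line leaves bus 0. In a line $e=(i,j)$, bus $i$ is the one nearer the substation. We write $f\succ e$ if line $f$ is downstream of $e$, and $f\succeq e$ if $f=e$ is also allowed.

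Line $e$ has impedance $z_e=r_e+\mathbf ix_e$ with $r_e,x_e>0$. Its *ratio* is $\kappa_e=x_e/r_e$, its *angle* is $\phi_e=\arctan\kappa_e$, and its *length* is $|z_e|$. For complex $a,b$, let $a^*$ be the conjugate and $\langle a,b\rangle=\operatorname{Re}(a^*b)$.

Each bus $j\ne0$ has a given net load $s_j\in\mathbb C$. The *nominal flow* $S_e^{nom}=P_e^{nom}+\mathbf iQ_e^{nom}$ is the total load at and below $j$. The sending-end flows $S_e$, squared currents $\ell_e$ and squared voltages $v_j$ satisfy, for each $e=(i,j)$,

$$S_e=S_e^{nom}+\sum_{f\succeq e}z_f\ell_f,\tag{1}$$

$$v_j=v_i-2\langle z_e,S_e\rangle+|z_e|^2\ell_e,\tag{2}$$

$$g_e:=|S_e|^2/v_i-\ell_e=0.\tag{3}$$

On a tree these equations are equivalent to the AC power flow equations [4]. By (1) and (2), $S$ and $v$ are affine functions of $\ell$.

### B. Loss minimization and its relaxation

Fix a cost $c\neq0$ with $\gamma:=\arg c\in[0,\pi/2]$, and let
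$$C(\ell)=\sum_e\langle c,z_e\rangle\ell_e .$$
The real power loss is the case $c=1$. Given bounds $\underline v_j>0$, the two problems are:

**LMP:** minimize $C(\ell)$ subject to (1)–(3) and $v_j\ge\underline v_j$ for $j\neq 0$.

**RLMP:** the same, with (3) replaced by $g_e\le0$.

Both feasible sets are closed subsets of $\{\ell\ge0\}$, and $C$ has positive coefficients. Each problem therefore attains its minimum when it is feasible. RLMP is *exact* if all its optimal solutions satisfy (3).

### C. Flow specifications

Each line carries a *specification* $N_e$, which is a closed subinterval of $[0,\pi/2]$ or the empty set. The loads are *admissible* if
$$P_e^{nom}\cos\nu+Q_e^{nom}\sin\nu\ge0\qquad\text{for all }e\text{ and all }\nu\in N_e .$$
Thus $\{0\}$ forbids reverse real flow, $\{\pi/2\}$ forbids reverse reactive flow, $[0,\pi/2]$ forbids both, and $\emptyset$ forbids nothing. Other intervals express power factor limits.

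The map $a\mapsto\mathbf ia^*$, applied to impedances, powers and the cost, preserves both problems. It replaces every angle $\alpha$, including those in $N_e$, by $\pi/2-\alpha$. We call it the *mirror*.

## III. SECOND-ORDER CONE RELAXATION

We define windows $W_j=[\Lambda_j,\Phi_j]$ from the substation outward, starting with $W_0=[\gamma-\pi/2,\gamma+\pi/2]$. Let $e=(i,j)$ and suppose $\phi_e\in W_i$. If $N_e=\emptyset$, put $W_j=\{\phi_e\}$. Otherwise let
$$u^+=\min\{\Phi_i-\phi_e,\ \pi/2\},\qquad u^-=\min\{\phi_e-\Lambda_i,\ \pi/2\},$$
and let $\nu^\pm$ be the point of $N_e$ nearest to $\phi_e\pm u^\pm$. Put
$$\Phi_j=\phi_e+M(u^+,\nu^+-\phi_e),\qquad\Lambda_j=\phi_e-M(u^-,\phi_e-\nu^-),$$
where
$$M(u,\delta)=\arctan\frac{\sin u\cos\delta}{1-\sin u\sin\delta}\in[0,\pi/2).\tag{4}$$
The mirror exchanges the two ends of each window.

**Condition W:** $\phi_e\in W_i$ for every line $e=(i,j)$.

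The condition is checked in one pass, which stops if a line fails. The first line always passes.

**Theorem 1:** *Fix a tree, its ratios and specifications, and the cost. RLMP is exact for all lengths, all voltage lower bounds and all admissible loads if and only if W holds. If W fails, these data can be chosen so that LMP is feasible and its optimal value is strictly larger than that of RLMP.*

Slack in (3) acts as a fictitious load in the direction of $z_e$. The window of a bus contains the directions in which extra load is certain not to lower the cost. In the settings of [5] it has a simple form. Define
$$T(\kappa,K)=\kappa+\frac{K-\kappa}{\sqrt{1+K^2}},\qquad T(\kappa,\infty)=\kappa+1 .$$

**Corollary 1:** *Let $c=1$.*

*(a) Suppose every line forbids reverse real flow, some lines may also forbid reverse reactive flow, and nothing else is specified. Put $K_0=\infty$. For $e=(i,j)$, put $K_j=K_i$ if $e$ forbids both, and $K_j=T(\kappa_e,K_i)$ otherwise. Then W holds if and only if $\kappa_e\le K_i$ on every line.*

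*(b) Suppose every line forbids reverse reactive flow only. Put $H_1=\kappa_{01}^{-1}+\sqrt{1+\kappa_{01}^{-2}}$ for the first line $(0,1)$, and $H_j=T(\kappa_e^{-1},H_i)$ for the others. Then W holds if and only if $\kappa_e^{-1}\le H_i$ on every line after the first.*

*(c) If nothing is specified, W holds if and only if all ratios are equal.*

*Proof:* The subtraction formula for the tangent turns (4) into
$$\tan(\Phi_j-\nu^+)=\frac{\sin u^++\sin(\phi_e-\nu^+)}{\cos(\phi_e-\nu^+)},\qquad
\tan(\nu^--\Lambda_j)=\frac{\sin u^-+\sin(\nu^--\phi_e)}{\cos(\nu^--\phi_e)},\tag{5}$$
where the angles on the left lie in $(-\pi/2,\pi/2)$.

In (a), $\Lambda_i\le0$ gives $\nu^-=0$ and $u^-\ge\phi_e$, hence $\Lambda_j\le0$. So the lower ends never matter. Let $K_j=\tan\Phi_j$. If $N_e=[0,\pi/2]$, then $\nu^+=\Phi_i$ and $\Phi_j=\Phi_i$. If $N_e=\{0\}$, then
$$K_j=\kappa_e+\frac{\sin(\Phi_i-\phi_e)}{\cos\phi_e}=T(\kappa_e,K_i).$$

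In (b), the upper ends stay at $\pi/2$. The second formula in (5) gives the recursion for $H_j=\cot\Lambda_j$, with $u^-=\pi/2$ on the first line. Part (c) is immediate. □

We interpret the corollary as follows. Since $K_j\ge\kappa_e$ and $H_j\ge\kappa_e^{-1}$, it contains conditions 1–4, and (c) shows that condition 4 cannot be weakened.

Condition 2 can be weakened. For finite $K$, the number $T(\kappa,K)$ is a weighted average of $\kappa$ and $K$. A line's ratio may therefore exceed that of its parent, provided it stays below a moving average of the upstream ratios. Lines without reverse reactive flow are skipped in this average.

The allowance shrinks along a uniform stretch. After $k$ consecutive lines of ratio $\kappa$ that forbid only reverse real flow,
$$K-\kappa\le(1+\kappa^2)^{-(k-1)/2}.$$
Hence, when only reverse real flow is forbidden, monotonicity is necessary and sufficient if arbitrarily many load buses may be inserted along the lines.

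The sufficiency part of Theorem 1 also covers controllable loads restricted to any set of admissible values. Indeed, an optimal $\ell$ is optimal for its own $s$.

We next show that a failure of W is a property of the problem and not only of this relaxation. A *profile* is a fixed finite list $(\kappa_k,N_k)$, $k=1,2,\dots$, with rational ratios. A network *follows* the profile if it is no deeper than the list and each line at depth $k$ has ratio $\kappa_k$ and specification $N_k$. An *instance* is such a network with rational impedances, voltage bounds and admissible loads. The profile satisfies W if the path that it describes does.

**Theorem 2:** *Fix a profile.*

*(a) Let $c$ be rational. If the profile satisfies W, then RLMP is exact on every instance. Otherwise it is NP-hard, even on feasible instances, to decide whether the optimal value of LMP is at most a given number. It is then also NP-hard to decide whether LMP and RLMP have the same value.*

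*(b) If the profile satisfies W for the cost $c=1+\mathbf i\kappa_1$, then on every instance LMP is feasible if and only if RLMP is. Otherwise, deciding the feasibility of LMP is NP-hard.*

**Corollary 2:** *Consider real power loss on networks of depth two, with rational ratios $\kappa_1,\kappa_2$ and only reverse real flow forbidden.*

| Range | Loss minimization | Feasibility |
|---|---|---|
| $\kappa_2-\kappa_1\le1$ | RLMP is exact | decided by RLMP |
| $1<\kappa_2-\kappa_1\le\sqrt{1+\kappa_1^2}$ | NP-hard | decided by RLMP |
| $\kappa_2-\kappa_1>\sqrt{1+\kappa_1^2}$ | NP-hard | NP-hard |

*If flow directions are unrestricted, both problems are NP-hard whenever $\kappa_1\ne\kappa_2$.*

*Proof:* For $c=1$, use Corollary 1. For $c=1+\mathbf i\kappa_1$, the first line has $u^\pm=\pi/2$. With $N_1=\{0\}$, (5) gives $\Lambda_1<0$ and $\tan\Phi_1=\kappa_1+\sqrt{1+\kappa_1^2}$. With $N_1=\emptyset$, the window is $\{\phi_1\}$. Apply Theorem 2. □

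Both theorems rest on two lemmas, proved in the appendix.

**Lemma 1:** *If W holds and the loads are admissible, then RLMP is exact.*

Consider a path whose last line has impedance $z_n$ and load $s_n$. Given $\beta_1,\dots,\beta_J>0$ with sum 1, its *$\beta$-splitting* replaces that line by $J$ lines from the same bus. Line $a$ has impedance $z_n/\beta_a$ and ends at a leaf with load $\beta_as_n$.

**Lemma 2:** *Suppose W first fails at the last line of a path with $n$ lines. Let $\theta=1$, or let $\theta=0$ and $c=1+\mathbf i\kappa_1$. There are lengths, admissible loads, a common bound $\underline v>0$ and a number $C^\circ$ such that, for every $\beta$-splitting:*

1. *RLMP has a feasible point of cost $C^\circ$, which is optimal if $\theta=1$;*
2. *LMP has a feasible point with $\theta C\le\theta C^\circ$ if and only if some of the $\beta_a$ sum to $1/2$;*
3. *LMP is feasible if $\theta=1$.*

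*If $c$ and the ratios are rational, then the impedances, the loads, $\underline v$ and $C^\circ$ can be taken rational.*

*Proof of Theorem 1:* Sufficiency is Lemma 1. If W fails, apply Lemma 2 with $\theta=1$ and $J=1$ to a path ending at a first failure. On this path, LMP is feasible with value greater than $C^\circ$.

Give all other buses zero load and the bound $\underline v$, and give the other lines any lengths. Equations (2) and (3) imply $\ell_ev_j=|S_e-z_e\ell_e|^2$. Working inward from the leaves, the other lines therefore carry no current in LMP, whose value is unchanged. The relaxed point of cost $C^\circ$, extended by zero currents, remains feasible. □

*Proof of Theorem 2:* The positive statement in (a) is Lemma 1. For that in (b), a feasible RLMP has an optimum for the cost $1+\mathbf i\kappa_1$, and this optimum satisfies (3).

For hardness we reduce from PARTITION [15], which asks whether positive integers $b_1,\dots,b_J$ can be divided into two groups of equal sum. Apply Lemma 2 to the profile, cut at its first failure, with $\theta=1$ for (a) and $\theta=0$ for (b). The resulting data depend only on the profile and the cost. The splitting with $\beta_a=b_a/\sum_{a'} b_{a'}$ is an instance of polynomial size, and parts 1–3 of the lemma complete the reduction. □

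## IV. CASE STUDY

A three-bus path shows how a gap arises. Let
$$z_{01}=1+2\mathbf i,\quad z_{12}=\tfrac12+2\mathbf i,\quad s_1=-\tfrac{13}{8}\mathbf i,\quad s_2=0,\quad\underline v=0.9 .$$
No real flow reverses, but x/r rises from 2 to 4. In LMP the second line carries no current, and the least loss is $(30-\sqrt{55})/40\approx0.565$. In RLMP the point $\ell_{01}=5/16$, $\ell_{12}=3/8$ is feasible, with $v_1=41/16$, $v_2=31/32$ and loss $1/2$. The fictitious current on the second line absorbs surplus reactive power cheaply.

Next consider the 47-bus Southern California Edison feeder, with the data of [6, Table I] and zero-impedance lines contracted. Its substation is bus 1. With these data x/r rises on six lines, so condition 2 does not apply.

Take $c=1$ and forbid reverse real flow everywhere. Corollary 1 gives $K_2=4.12$, $K_3=3.24$, $K_4=2.37$ and $K_5=1.97$. Line $(5,6)$ has ratio 2.07 and narrowly fails.

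Now add one requirement, $Q_{45}^{nom}\ge-3P_{45}^{nom}$. This allows a leading power factor as low as about 0.32 on line $(4,5)$, and corresponds to $N_{45}=[0,\arctan\frac13]$. The lower ends of the windows remain nonpositive. Formula (5) gives $K_5=2.12$, followed by $K_6=2.09$, $K_7=1.75$ and $K_8=1.37$. All six rises now pass.

TABLE I: Lines on which x/r rises.

| Line $(i,j)$ | Ratio of parent | Ratio | Limit $K_i$ |
|---|---|---|---|
| (5,6) | 1.71 | 2.07 | 2.12 |
| (15,18) | 0.21 | 0.33 | 1.11 |
| (20,21) | 0.18 | 0.75 | 1.03 |
| (20,25) | 0.18 | 0.21 | 1.03 |
| (32,33) | 0.20 | 0.33 | 0.97 |
| (35,37) | 0.20 | 0.61 | 0.89 |

The remaining lines pass because their ratios do not rise. The relaxation is thus exact on this feeder for loads of any size with the specified directions. This complements the verification of C1 in [6], which permits reverse real flow but uses bounds on the injections.

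## V. CONCLUSION

For radial networks without upper bounds on voltages or currents, Condition W describes everything that ratios and flow specifications alone can guarantee about exactness. For fixed rational profiles, it also separates the cases solved by the relaxation from NP-hard ones.

The negative results concern worst cases. They use lines of very different lengths and allow voltages far from nominal, and the reduction proves only weak NP-hardness. A particular network that fails W may still have an exact relaxation for its actual lengths and loads.

## APPENDIX

For nonnegative multipliers $\theta,\lambda_e,\eta_j$, let
$$L=\theta C+\sum_e\lambda_eg_e+\sum_j\eta_j(\underline v_j-v_j).$$
For $e=(i,j)$, define
$$w_e=\sum_{k\text{ at or below }j}\eta_k+\sum_{f=(k,l)\succ e}\lambda_f\frac{|S_f|^2}{v_k^2}\ \ge0 .$$
Define complex *prices* by
$$\xi_0=\theta c,\qquad\xi_j=\xi_i+2\lambda_eS_e/v_i+2w_ez_e .$$

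**Lemma 3:** *Wherever $v>0$, we have $\partial L/\partial\ell_e=\langle z_e,\xi_j\rangle-w_e|z_e|^2-\lambda_e$.*

*Proof:* The drop $2\langle z_e,S_e\rangle-|z_e|^2\ell_e$ is subtracted from every voltage at or below $j$. The derivative of $L$ with respect to this drop is thus $w_e$. Hence
$$dL=\theta\,dC+\sum_e\Big[\big\langle2\lambda_eS_e/v_i+2w_ez_e,\ dS_e\big\rangle-(\lambda_e+w_e|z_e|^2)\,d\ell_e\Big].$$
Substitute $dS_e=\sum_{f\succeq e}z_f\,d\ell_f$ and collect terms. □

For each line let
$$D_e=\{\sigma\in\mathbb C:\ \langle e^{\mathbf i(\nu-\phi_e)},\sigma-|\sigma|^2\rangle>0\text{ for all }\nu\in N_e\}.$$
Write $2\sigma=1-m+\mathbf it$ and $\delta=\nu-\phi_e$, so that $|\delta|<\pi/2$. Since $4(\sigma-|\sigma|^2)=1-m^2-t^2+2\mathbf it$, the defining inequality is
$$m^2+(t-\tan\delta)^2<\sec^2\delta.\tag{6}$$
So $D_e$ is convex and contains the real interval $(0,1)$. It is open because $N_e$ is compact.

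A price $\xi$ is *positive* on a set of angles if $\langle e^{\mathbf i\alpha},\xi\rangle>0$ for all $\alpha$ in the set. *Nonnegative* is defined likewise.

**Lemma 4:** *Let $e=(i,j)$, $\phi_e\in W_i$, $\sigma\in D_e$ and $\lambda>0$. Suppose*
$$z_e^*\xi'=z_e^*\xi+2\lambda\sigma,\qquad\lambda=\langle z_e,\xi'\rangle.\tag{7}$$
*If $\xi$ is nonnegative on $W_i\cap[\phi_e-\pi/2,\phi_e+\pi/2]$, then $\xi'$ is positive on $W_j$.*

*Proof:* By (7), there is a real $b$ with
$$z_e^*\xi=\lambda(m+\mathbf ib),\qquad z_e^*\xi'=\lambda\big(1+\mathbf i(b+t)\big).\tag{8}$$
In particular, $\xi'$ is positive at $\phi_e$.

Suppose $\Phi_j>\phi_e$. Then $N_e\ne\emptyset$ and $u:=u^+>0$. Nonnegativity of $\xi$ at $\phi_e+u$ gives $b\ge-m\cot u$. With $\delta=\nu^+-\phi_e$, (6) and the Cauchy–Schwarz inequality give
$$b+t\ \ge\ t-m\cot u\ >\ \tan\delta-\sec\delta\csc u\ =\ -\cot(\Phi_j-\phi_e).$$
The last equality is (4). So $\xi'$ is positive at $\Phi_j$, and therefore on $[\phi_e,\Phi_j]$. The mirror gives positivity on $[\Lambda_j,\phi_e]$. □

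*Proof of Lemma 1:* Let $\ell$ be optimal for RLMP, and suppose $g_f<0$ for some line $f$. We use the Fritz John theorem [16], which needs no constraint qualification. It gives nonnegative $(\theta,\lambda,\eta)$, not all zero, with $\nabla L=0$ and $\lambda_eg_e=0$ for all $e$.

Put $\sigma_e=z_e^*S_e/v_i$. By Lemma 3, (7) holds on each line with
$$\xi=\xi_i+w_ez_e,\qquad\xi'=\xi_j-w_ez_e,\qquad\lambda=\lambda_e,\qquad\sigma=\sigma_e .$$
Taking real parts,
$$\lambda_e(1-2\operatorname{Re}\sigma_e)=\langle z_e,\xi_i\rangle+w_e|z_e|^2.\tag{9}$$

The first line has a positive multiplier. Otherwise (9) gives $\theta=0$ and $w=0$ on that line. Then $\eta=0$ and $\lambda_eS_e=0$ for all $e$, so all $w_e$ and all prices vanish. Lemma 3 now gives $\lambda=0$, a contradiction.

For a line $e$ with $f\succ e$, equation (1) gives
$$\sigma_e-|\sigma_e|^2=\frac{z_e^*}{v_i}\Big(S_e^{nom}-z_eg_e+\sum_{h\succ e}z_h\ell_h\Big).$$
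The loads are admissible, $g_e\le0$, $\ell\geq 0$ and $\ell_f>0$. All impedances lie in the open first quadrant. Hence $\sigma_e\in D_e$.

Now follow the path to $f$, noting that $\xi_0$ is nonnegative on $W_0$. Suppose $f\succ e$, $\lambda_e>0$, and $\xi_i$ is nonnegative on $W_i$. Then $\xi=\xi_i+w_ez_e$ satisfies the hypothesis of Lemma 4, so $\xi'$ is positive on $W_j$. So is $\xi_j=\xi'+w_ez_e$, because $W_j$ lies within $\pi/2$ of $\phi_e$.

The next line of the path has its angle in $W_j$. For that line the right side of (9) is positive, so its multiplier is nonzero and hence positive. By induction $\lambda_f>0$, which contradicts $g_f<0$. □

For the rest of the appendix, consider the path in Lemma 2, with line $k=(k-1,k)$ and $n\ge2$. Applying the mirror if necessary, assume $\phi_n>\Phi_{n-1}$. Put $\zeta_k=1+\mathbf i\kappa_k$.

**Lemma 5:** *There are $\sigma_k\in D_k$ with $\operatorname{Re}\sigma_k<1/2$, numbers $\mu_k>0$ and prices $\xi_k$, for $1\le k<n$, such that, with $\xi_0=c$,*
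$$\zeta_k^*\xi_k=\zeta_k^*\xi_{k-1}+2\mu_k\sigma_k,\qquad\mu_k=\langle\zeta_k,\xi_k\rangle,\tag{10}$$
*and $\langle\zeta_n,\xi_{n-1}\rangle=0$. They can be taken rational if $c$ and the ratios are rational.*

*Proof:* Let $D_k^+=D_k\cap\{m>0\}$. Any choice of points $\sigma_k\in D_k^+$ determines a solution of (10), through $\mu_k=\langle\zeta_k,\xi_{k-1}\rangle/m_k$. By Lemma 4 and induction, $\mu_k>0$ and $\xi_k$ is positive on $W_k$ for $k\geq 1$. With $\tau_k=\tan(\arg\xi_{k-1}-\phi_k)$, (8) gives
$$\tan(\arg\xi_k-\phi_k)=m_k\tau_k+t_k .$$

We claim that, over all such choices,
$$\inf\arg\xi_k=\Phi_k-\pi/2 .\tag{11}$$
This holds for $k=0$. For $k\ge1$, positivity on $W_k$ gives "$\ge$". For "$\le$", assume (11) for $k-1$, and let $u=u^+$ on line $k$.

If $N_k=\emptyset$, let $t_k\to-\infty$. If $u=0$, then $\inf\tau_k=-\infty$, and we take $\sigma_k=1/4$. In both cases $\Phi_k=\phi_k$, and (11) follows.

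Otherwise let $\delta=\nu^+-\phi_k$, and consider the point
$$(m,t)=(\sec\delta\cos u,\ \tan\delta-\sec\delta\sin u).$$
It lies on the boundary of the disc (6) for $\delta$. For any $\delta'\in N_k-\phi_k$, it follows that
$$\sec^2\delta'-m^2-(t-\tan\delta')^2=2t(\tan\delta'-\tan\delta)\ge0 .$$
The inequality holds because $t$ has the sign of $\delta-u$, and $\delta$ is the point of $N_k-\phi_k$ nearest to $u$. Thus $(m,t)$ lies in all the closed discs and has $m\ge0$. Apart from this endpoint, the segment joining it to $(1/2,0)$ lies in $D_k^+$.

If $u<\pi/2$, then $\inf\tau_k=-\cot u$. If $u=\pi/2$, then $m=0$, and we hold $\tau_k$ fixed. In either case $m_k\tau_k+t_k$ comes arbitrarily close to
$$t-m\cot u=\tan\delta-\sec\delta\csc u=-\cot(\Phi_k-\phi_k).$$
This proves (11).

Let $G=m_1\cdots m_{n-1}\langle\zeta_n,\xi_{n-1}\rangle$. Since
$$m_k\xi_k=m_k\xi_{k-1}+2\langle\zeta_k,\xi_{k-1}\rangle\,\sigma_k/\zeta_k^*,$$
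$G$ is a polynomial that is affine in each pair $(m_k,t_k)$ separately. It is negative somewhere on $\prod_kD_k^+$, by (11) and $\phi_n>\Phi_{n-1}$. It is positive when all $\sigma_k$ are small positive reals, since then $\xi_{n-1}$ is near $c$.

The product set is open, so we can choose a rational point of each sign. Pass from one to the other by changing one $\sigma_k$ at a time. On one of these segments, all of which lie in the set, the affine function $G$ has a zero. This zero can be taken rational if the coefficients of $G$ are rational. □

*Proof of Lemma 2:* Start from Lemma 5. If $\theta=0$, then $c=\zeta_1$, so $\zeta_1^*\xi_1=\mu_1(1+\mathbf it_1)$ by (8). In this case replace $\xi_0$ and $m_1$ by zero. Equations (10) still hold, and $\sigma_1\in D_1$ by (6). In both cases we now have $\xi_0=\theta c$.

*Step 1: multipliers.* Let $\varepsilon>0$ be a small rational number, and put $z_k=\varepsilon^{n-k}\zeta_k$. Set $\hat\xi_{n-1}=\xi_{n-1}$ and $\omega_{n-1}=0$. For $k=n-1,\dots,2$, define
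$$\begin{aligned}
\hat\mu_k&=\langle\zeta_k,\hat\xi_k\rangle-\omega_k|\zeta_k|^2,\\
\hat\xi_{k-1}&=\hat\xi_k-2\hat\mu_k\sigma_k/\zeta_k^*-2\omega_k\zeta_k,\\
\omega_{k-1}&=\varepsilon\big(\omega_k+\hat\mu_k|\sigma_k/\zeta_k|^2\big).
\end{aligned}\tag{12}$$
Define $\hat\mu_1$ by the first formula. Then redefine $\sigma_1$ so that the second formula gives $\hat\xi_0=\theta c$.

All these quantities are rational functions of $\varepsilon$, and at $\varepsilon=0$ they reduce to the solution of (10). For small $\varepsilon$ we therefore have $\hat\mu_k>0$ and $\sigma_1\in D_1$.

*Step 2: loads.* Put $h_k=|\sigma_k|^2$ for $k<n$, and put $\sigma_n=1/2$ and $h_n=5/16$. Starting from $v_0^\circ=1$, define
$$S_k^\circ=\frac{v_{k-1}^\circ\sigma_k}{z_k^*},\qquad
\ell_k^\circ=\frac{v_{k-1}^\circ h_k}{|z_k|^2},\qquad
v_k^\circ=v_{k-1}^\circ(1-2\operatorname{Re}\sigma_k+h_k).$$
Choose the loads so that (1) holds. Equation (2) holds by construction. The constraint $g_k\le0$ is tight for $k<n$ and slack for $k=n$.

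As $\varepsilon\to0$, the voltages tend to positive limits. Fix a rational $\underline v>0$ smaller than $1/16$ of each limit. For $k<n$,
$$z_k^*S_k^{nom}/v_{k-1}^\circ=\sigma_k-|\sigma_k|^2+O(\varepsilon),$$
while for $k=n$ the left side equals $3/16$. Hence the loads are admissible for small $\varepsilon$, and remain so after splitting.

Let $C^\circ=C(\ell^\circ)$. In a splitting, give line $a$ the squared current $\beta_a^2\ell_n^\circ$. This preserves the upstream flows, the voltages and the cost, and gives a feasible point of RLMP.

*Step 3: a certificate.* Take $\lambda_k=\varepsilon^{n-k}\hat\mu_k>0$ for $k<n$. Take $\lambda=0$ on the leaf lines, and $\eta=0$. By (12), at $\ell^\circ$ we have $w_k=\varepsilon^{k-n}\omega_k$, and the prices are the $\hat\xi_k$. Each leaf has the price $\xi_{n-1}$, which is orthogonal to $\zeta_n$. Lemma 3 therefore gives $\nabla L(\ell^\circ)=0$.

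The function $|S|^2/v$ exceeds its tangent plane at $(S^\circ,v^\circ)$ by exactly $v\,|S/v-S^\circ/v^\circ|^2$. Consequently, whenever $v>0$,
$$\theta\big(C(\ell)-C^\circ\big)=\sum_{k<n}\lambda_k\left(-g_k(\ell)+v_{k-1}\left|\frac{S_k}{v_{k-1}}-\frac{S_k^\circ}{v_{k-1}^\circ}\right|^2\right).\tag{13}$$
Every term on the right is nonnegative on the feasible set of RLMP. This proves part 1.

*Step 4: the subset sum.* Let $\ell$ be feasible for LMP with $\theta C(\ell)\le\theta C^\circ$. By (13), $S_k/v_{k-1}=S_k^\circ/v_{k-1}^\circ$ for $k<n$. Induction from $v_0=1$, using (2) and (3), shows that $S_k,\ell_k,v_k$ equal $S_k^\circ,\ell_k^\circ,v_k^\circ$ for all $k<n$. Power balance at bus $n-1$ then gives $\sum_aS_a=S_n^\circ$, where $S_a$ is the flow into leaf line $a$.

Put $\chi_a=z_n^*S_a/(\beta_av_{n-1}^\circ)$. On that line, (1) and (3) read
$$\chi_a=\tfrac3{16}+|\chi_a|^2,$$
so $\chi_a\in\{1/4,3/4\}$. The balance condition is $\sum_a\beta_a\chi_a=1/2$. It says precisely that the $\beta_a$ with $\chi_a=3/4$ sum to $1/2$.

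Conversely, such a choice of the $\chi_a$ solves (1)–(3) with the same upstream flows and with cost $C^\circ$. Its leaf voltages are $(1-\chi_a)^2v_{n-1}^\circ\ge v_{n-1}^\circ/16>\underline v$. This proves part 2.

*Step 5: feasibility.* Let $\theta=1$, and consider the unsplit path in the unknowns $y_k=|z_k|^2\ell_k$. Its equations are
$$\begin{aligned}
z_k^*S_k&=z_k^*S_k^{nom}+y_k+\sum_{l>k}(z_k/z_l)^*y_l,\\
v_k&=v_{k-1}-2\operatorname{Re}(z_k^*S_k)+y_k,\\
0&=y_kv_{k-1}-|z_k^*S_k|^2 .
\end{aligned}$$
Substitute the first two into the third. The resulting system in $y$ extends smoothly to $\varepsilon=0$, where its $k$th equation involves only $y_1,\dots,y_k$.

At $\varepsilon=0$ it has the solution $y_k=v_{k-1}^\circ h_k$ for $k<n$, and $y_n=v_{n-1}^\circ/16$. The diagonal entries of its Jacobian there are $v_{k-1}^\circ(1-2\operatorname{Re}\sigma_k)>0$ for $k<n$, and $v_{n-1}^\circ/2$ for $k=n$. All its voltages exceed $\underline v$.

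By the implicit function theorem, LMP is feasible for small $\varepsilon>0$. Dividing the last line's flow in the proportions $\beta_a$ gives a feasible point for every splitting. This proves part 3.

Finally, fix one rational $\varepsilon$ small enough for all the steps. It does not depend on $\beta$, and the construction preserves rationality. □
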